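# The Separation Needed to Detect Small Clusters From Weakly Correlated, Ultra High-Dimensional Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahman, Johnson and Subba Rao cluster $N$ objects from the Gram matrix of $P\gg N$ features, assuming only that the features and their squares are weakly correlated. We ask how far apart the cluster means must be under an assumption of this kind, and how the answer depends on the size $n$ of the smallest cluster. Let $N$ be fixed, $P\to\infty$, and the number of clusters unknown. Writing the critical squared distance for exact recovery as $\eta_*\sqrt P$, we show that $\eta_*^2$ equals

$$\left(1+\frac N{n^2}\right)\left(N^{1/(n-1)}-1\right)$$

within a factor of order $\log^2N$ for every $n$. The formula is correct up to constants for fixed $n$, for $N^\epsilon\le n\le N^{1/2-\epsilon}$, and for $n\ge\sqrt{N\log N}$. For independent Gaussian features the answer is $\log N/n$. Weak correlation is therefore as good as independence for clusters larger than about $\sqrt N$, and polynomially worse for smaller ones. The reason is that a single population with exactly uncorrelated features can counterfeit a small cluster, so that no procedure can tell the difference.

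**Keywords:** Clustering; Gram matrix; high-dimensional features; minimax separation; weak dependence

## I. INTRODUCTION

Genomic and imaging studies often measure thousands of features on a few dozen objects, and a rare subtype may be represented by only a handful of them. The joint distribution of the features cannot be checked in such data, so guarantees that use only correlations are attractive. Rahman, Johnson and Subba Rao [1] show that aligned rows of the Gram matrix concentrate at rate $P^{-1/2}$ whenever the features and their squares are weakly correlated. They then select the number of clusters with a Gaussian quasi-likelihood.

One line of theory, going back to [2], also fixes $N$ and lets $P$ grow. For weakly dependent features, Sarkar and Ghosh [3] obtain perfect clustering when the smallest squared distance $\Delta^2$ between means satisfies $\Delta^2/\sqrt P\to\infty$. Such results do not describe the scale $\sqrt P$ itself, where the sample size and the cluster sizes matter.

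A second line determines optimal rates for Gaussian mixtures [4], [5], [6], with upper bounds for sub-Gaussian mixtures in [7]. For a known number of balanced Gaussian clusters of size $n$ and large $P$, exact recovery has threshold $\Delta^4\asymp P\log N/n$ [6]. A third line assumes only bounded covariance matrices [8], [9]. It attains the optimal separation for approximate recovery, but requires more objects than features.

In this article we determine the separation when only correlations are controlled and $P\gg N$. The rate changes at $n\approx\sqrt N$. Below that size it is governed by a mechanism that is absent from Gaussian mixtures. The closest phenomenon we know is Steinhardt's $\sqrt N$ barrier for the semirandom planted clique [10], where an adversary may rewrite the edges outside the clique. Here there is no adversary, and the objects are independent. Like [10], we compare a null model with a planted one, use lines over a finite field, and show that rival clusters overlap little. We also use specialist forecasters with product updates [11], [12], and the device of describing a community by a small sample of its members [13].

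Section II describes the fluctuations of the Gram matrix. Section III states the main result, Section IV gives the procedure behind the upper bound, and Section V discusses what remains open. The proofs are in the appendices.

### A. NOTATION

We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_1$ for the sum of absolute entries. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $\asymp$ denotes equality up to constant factors. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $P\to\infty$ with $N$ fixed, so their constants may depend on $N$. An unordered pair of objects is written $e=\{i,j\}$. We identify a cluster with its set of objects.

### B. FRAMEWORK

Fix $2\le n\le N/2$. The rows of the $N\times P$ matrix $\mathbf X$ are independent vectors $\mathbf x_i=\boldsymbol\mu_{\delta_i}+\mathbf y_i$. The labels $\delta_i\in\{1,\dots,K_0\}$ and the number $K_0\ge1$ are unknown. In cluster $a$, the vectors $\mathbf y_i$ have a common unknown distribution with mean zero and covariance matrix $\boldsymbol\Sigma_a$. Their squared coordinates have covariance matrix $\boldsymbol\Upsilon_a$. As in the theory of [1], we take the features to be given on a standardized scale. The model may change with $P$.

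**Assumption 1:** Every cluster has at least $n$ objects, $\max_a\|\boldsymbol\mu_a\|^2=o(P)$, and $\|\boldsymbol\mu_a-\boldsymbol\mu_b\|^2\ge\eta\sqrt P$ for $a\ne b$.

**Assumption 2:** For every $a$, $\boldsymbol\Sigma_a\preceq\mathbf I$ and $\|\boldsymbol\Upsilon_a\|_1=O(P)$.

The condition on $\boldsymbol\Upsilon_a$ is that of [1]. The condition there on $\boldsymbol\Sigma_a$ is $\|\boldsymbol\Sigma_a\|_1=O(P)$, and we use the spectral bound of [8], [9] in its place. Our lower bounds satisfy both versions.

**Definition 1.1:** The *critical separation* $\eta_*(N,n)$ is the infimum of those $\eta$ for which some possibly randomized procedure has the following property. For every sequence of models satisfying Assumptions 1 and 2, its probability of not returning the true partition has limit superior at most $1/4$.

## II. FLUCTUATIONS OF THE GRAM MATRIX

**Definition 2.1:** Let $\mathbf G=\mathbf X\mathbf X^T/P=(g_{ij})$, and let $\xi_e$ be independent standard normal variables. For $i\ne j$ put

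$$A_{ij}=\frac{\sqrt P\,g_{ij}+\xi_{ij}}{\sqrt2},\qquad \vartheta_{ab}=\frac{\boldsymbol\mu_a^T\boldsymbol\mu_b}{\sqrt{2P}}.$$

The added noise serves only to smooth the distribution. The fluctuations of $A$ need not be asymptotically normal, but their limits have the following form.

**Lemma 1:** Under Assumptions 1 and 2, every subsequence of models has a further subsequence along which the labels are constant and $(A_{ij}-\vartheta_{\delta_i\delta_j})$ converges in total variation to a symmetric array $W_{ij}=f_{ij}(u_i,u_j,\zeta_{ij})$. Here the variables $u_i$ and $\zeta_e$ are all independent, and for all $i\neq j$,

$$\mathbb E(W_{ij}\mid u_i,u_j)=0,\qquad \mathbb E(W_{ij}^2\mid u_i)\le1.\tag{1}$$

Thus latent variables cannot move the mean of an entry, but they can concentrate a row's variance on a few entries.

To illustrate informally, let $u_i$ assign the objects of one population to $H$ groups at random. Let $W_{ij}=0$ between groups. Within a group, let $W_{ij}$ equal $w$ with probability $1-1/q$, and about $-qw$ otherwise. Then (1) permits $w^2\approx H/q$. If $H\approx N/n$ and $q$ is a large multiple of $n^2/\log N$, some group of $n$ objects contains no negative entry. That group looks exactly like a cluster with $w^2\approx N\log N/n^3$. Appendix C makes this rigorous with uncorrelated features.

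## III. THE CRITICAL SEPARATION

Put

$$\Psi(N,n)=\left(1+\frac N{n^2}\right)\left(N^{1/(n-1)}-1\right).$$

**Theorem 1:** For all $2\le n\le N/2$,

$$c\,\Psi(N,n)\le\eta_*^2(N,n)\le C\,\Psi(N,n)\log^2N.$$

In each range of Table 1, $\eta_*^2\asymp\Psi$, with constants depending only on $n$ in the first range and only on $\epsilon$ in the second.

The lower bound holds even if every $\boldsymbol\Sigma_a$ is a multiple of $\mathbf I$, the means have bounded coordinates, and $K_0\le2$. When $N\ge C_0n^2$, it already holds for deciding whether $K_0=1$ or $K_0=2$.

For comparison we record the Gaussian rate for the same problem. For a known number of balanced clusters, this order is due to [6].

**Proposition 1:** If Definition 1.1 is restricted to $\mathbf y_i\sim\mathcal N(\mathbf 0,\mathbf I)$, then $\eta_*^2\asymp\log N/n$.

**TABLE 1.** Order of $\eta_*^2$, the critical value of $\Delta^4/P$.

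| Smallest cluster | Independent Gaussian features | Assumption 2 |
|---|---|---|
| $n$ fixed | $\log N$ | $N^{n/(n-1)}$ |
| $N^\epsilon\le n\le N^{1/2-\epsilon}$ | $\log N/n$ | $N\log N/n^3$ |
| $n\ge\sqrt{N\log N}$ | $\log N/n$ | $\log N/n$ |

The lower bound applies to every procedure that sees $\mathbf X$. The upper bound uses only the off-diagonal entries of $\mathbf G$, and it allows any number of clusters of unequal sizes.

## IV. THE CLUSTERING ALGORITHM

The algorithm lowers a level $\ell$ in steps of size $\gamma$ and removes clusters as they stand out from the remaining objects. Robust statistics alone would accept groups like those of Section II, because they discard the rare negative entries. For large $n$ we therefore form a short list of candidates robustly, and test it on held-out entries whose negative values are not truncated.

### A. HIGH AND LOW BLOCKS

A *block* $(S,T)$ consists of the pairs joining two disjoint nonempty sets of objects. Let $C_1$ be a sufficiently large constant.

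In the *small case*, $n<2C_1\log N$, put $\gamma^2=C_1N^{n/(n-1)}$. A block is *$\ell$-high* if more than half of its entries $A_e$ exceed $\ell$.

In the *large case*, $n\ge2C_1\log N$, put

$$R=\max\left\{C_1,\ \min\left(\frac n{2\log N},\frac{\sqrt N}n\right)\right\},\quad \kappa=\frac{R\log N}n,\quad \gamma^2=R\kappa+\frac{C_1N\log^2N}{n^3\log R},\quad L=\frac\gamma\kappa .\tag{2}$$

Let $\psi(x)=\max\{-1,\min(1,x/L)\}$. Toss independent fair coins $\chi_e\in\{0,1\}$, and call $e$ *held out* if $\chi_e=0$. A block is *$\ell$-high* if the sum over it of $Z_e^\ell=\chi_e\psi(A_e-\ell)$ is positive.

In both cases, a block that is not $\ell$-high is *$\ell$-low*. Being high is an increasing property of the differences $A_e-\ell$.

### B. FORECASTS AND CANDIDATES

**Definition 4.1 (large case):** Fix $\ell$. Give each set $B$ with $|B|\ge2$ a *plus weight* $N^{-2|B|}$, attached to the pairs inside $B$. Give each block $(B,T)$ a *minus weight* $N^{-2|B|-2|T|}$, attached to its pairs. Visit the pairs in a fixed order. At $e$, let $U^+$ and $U^-$ be the current totals of the plus and minus weights attached to $e$. The *forecast* is

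$$p_e=\frac{U^+}{U^++U^-}.$$

Then multiply those plus weights by $1+(1-p_e)Z_e^\ell/2$, and those minus weights by $1-p_eZ_e^\ell/2$.

**Definition 4.2:** Let $B\subset V$ be sets of objects. A *cut* of $B$ is a block $(S,T)$ with $S\cup T=B$. An *outer block* of $B$ in $V$ is a block with

$$S\subset B,\quad T\subset V\setminus B,\quad |S|\ge\max(2,|B|/28),\quad |T|\ge|B\setminus S|.$$

We call $B$ a *candidate* in $V$ at level $\ell$ if $|B|\ge n$, all its cuts are $\ell$-high, and all its outer blocks are $(\ell-6\gamma)$-low. In the large case we also require, with $\varepsilon=104/R$,

$$\sum_{e\subset B}(1-p_e)\le\varepsilon|B|^2,\qquad \sum_{e\in(B,T)}p_e\le\varepsilon|B|^2\quad\text{for all }T\subset V\setminus B,\ |T|\le|B|.\tag{3}$$

**Algorithm 1**

*Input:* $\mathbf G$, $P$ and $n$.

1) Form $A$. Let $V$ contain all objects, and let $\ell$ be a multiple of $\gamma$ exceeding every $A_e$.
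2) **While** $V$ is nonempty:
   - a. Find all candidates $B$ in $V$ at level $\ell$.
   - b. In the small case, accept all of them. In the large case, accept those satisfying
   $$\sum_{e\subset B}(1-\chi_e)\min(A_e-\ell+2\gamma,\ L)>0.\tag{4}$$
   - c. Remove the accepted sets from $V$ and decrease $\ell$ by $\gamma$.
3) **Return** the accepted sets.

A run that does not end in a partition counts as an error. The starting level is immaterial, because no block is high above the largest entry.

**Theorem 2:** Under Assumptions 1 and 2 with $\eta\ge18\sqrt2\,\gamma$, the error probability of Algorithm 1 has limit superior at most $1/4$.

## V. CONCLUSION

Weak correlation gives the Gram matrix the same rate of concentration as independence, but it does not give small clusters the same credibility. A pair of objects is recoverable at $\Delta^4\asymp P\log N$ with independent Gaussian features, and needs $\Delta^4\asymp PN^2$ with uncorrelated ones. The loss decreases with the cluster size and disappears near $\sqrt N$.

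Outside the ranges of Table 1, our bounds differ by logarithmic factors. Algorithm 1 takes $n$ as input and has running time exponential in $N$, so it establishes what is statistically possible rather than a practical method. Finally, Lemma 1 is proved by compactness and does not say how large $P$ must be. Whether the same rate holds when $P$ is polynomial in $N$ remains open.

## APPENDIX A: PROOF OF LEMMA 1

We use the Aldous–Hoover theorem in the following form [14, Ch. 7]. Suppose that an array $(Y_{rs})_{r\ne s\in\mathbb N}$ of random matrices is invariant in law under finite permutations of $\mathbb N$, and that subarrays on disjoint index sets are independent. Then it has the law of $f(u_r,u_s,\zeta_{\{r,s\}})$ for a measurable $f$ and independent uniform variables.

Pass to a subsequence with constant labels. Take independent copies $\mathbf y_{a,r}$, $r\in\mathbb N$, of the noise in each cluster $a$, and set

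$$Y_{rs}(a,b)=\mathbf y_{a,r}^T\mathbf y_{b,s}/\sqrt P.$$

Each entry has second moment $\operatorname{tr}(\boldsymbol\Sigma_a\boldsymbol\Sigma_b)/P\le1$, so the array converges in law along a further subsequence. The limit inherits both hypotheses of the theorem, as well as the symmetry $Y_{sr}=Y_{rs}^T$.

Fix $a,b$ and write $z_{rs}=Y_{rs}(a,b)$. Assumption 2 gives $\mathbb E\|\mathbf y\|^2\le P$ and $\operatorname{Var}\|\mathbf y\|^2=O(P)$ in every cluster. Before the limit,

$$\mathbb E\Big(\sum_{s=3}^{m+2}z_{1s}z_{2s}\Big)^2\le\frac{m\,\mathbb E\|\mathbf y_{b,1}\|^4+m^2\operatorname{tr}\{(\boldsymbol\Sigma_a\boldsymbol\Sigma_b)^2\}}{P^2}\le m+o(1).$$

By Fatou's lemma the bound $m$ holds in the limit. There, put $h(u_r,u_s)=\mathbb E(z_{rs}\mid u_r,u_s)$. Conditioning on $u_1,u_2$ and using Jensen's inequality gives

$$m^2\,\mathbb E\Big(\int h(u_1,u)h(u_2,u)\,du\Big)^2\le m$$

for all $m$. The square-integrable kernel $h$ therefore satisfies $hh^*=0$, so $h=0$.

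For any $D>0$, conditioning on $\mathbf y_{a,1}$ gives, before the limit,

$$\mathbb E\prod_{s=2}^{m+1}\min(z_{1s}^2,D)\le\mathbb E\min(\|\mathbf y_{a,1}\|^2/P,\,D)^m\le1+o(1).$$

In the limit, every moment of $\mathbb E\{\min(z_{12}^2,D)\mid u_1\}$ is thus at most one. Hence that variable is at most one, and letting $D\to\infty$ gives $\mathbb E(z_{12}^2\mid u_1)\le1$.

The terms $\boldsymbol\mu_a^T\mathbf y_j/\sqrt P$ have variance $o(1)$. Therefore $(A_{ij}-\vartheta_{\delta_i\delta_j})$ converges in law to $W_{ij}=\{Y_{ij}(\delta_i,\delta_j)+\xi_{ij}\}/\sqrt2$, which satisfies (1) once $\xi_e$ is absorbed into $\zeta_e$. Convolution with the normal density makes the densities converge pointwise. Scheffé's lemma gives convergence in total variation. ∎

## APPENDIX B: PROOF OF THEOREM 2

Total variation distance is invariant under translation. By Lemma 1, it suffices to bound the error when $A_{ij}=\vartheta_{\delta_i\delta_j}+W_{ij}$, uniformly over arrays as in that lemma and over $\vartheta$ satisfying

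$$\vartheta_{aa}+\vartheta_{bb}-2\vartheta_{ab}\ge18\gamma\qquad(a\ne b).\tag{5}$$

Call an event *likely* if its probability is at least $0.99$ when $C_1$ is large enough. We intersect fewer than 25 such events. Given $\mathbf u=(u_i)$, the $W_e$ are independent and centered, with variances that we denote by $v_e$. For a set of size $m\ge2$ we write $M=\binom m2\ge m^2/4$.

### A. ESTIMATES FOR THE LARGE CASE

Here $N\ge4C_1\log N$, so $N$ is large. From (2), $\kappa\le1/2$, $R\le N$ and $L\gamma\ge R$.

Given $u_i$, the variables $v_{ij}$, $j\neq i$, are independent with means at most one. Since $e^x\le1+2x$ on $[0,1]$, for fixed $i$, $B$ and $\Lambda>0$ we have

$$\sum_{j\in B\setminus\{i\}}\min(v_{ij},\Lambda)\le2|B|+4\Lambda\log N\tag{6}$$

except with probability $N^{-4}$. Put $\rho_e=\min(v_e/L^2,1)$ and take $\Lambda=L^2$. It is then likely that, for every object $i$ and cluster $a$,

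$$\sum_{j\in a\setminus\{i\}}\rho_{ij}\le6\kappa|a|/R.\tag{7}$$

It is also likely that every set of size $m\ge n$ has at least $M/4$ held-out pairs. Indeed, Hoeffding's inequality bounds the failure probability by $\sum_{m\ge n}N^me^{-m^2/32}$.

**Lemma 2:** Fix a set of pairs, visited in the fixed order. Let $c_e\in[0,1]$ be determined by the coins and entries of earlier pairs. Let $Z_e\ge\chi_e\psi(\gamma+W_e)$ on this set. Given $\mathbf u$, with probability at least $1-e^{-x}$,

$$\sum\log(1+c_eZ_e/2)\ge\frac\kappa8\sum c_e-\sum\rho_e-x.$$

The same holds with $-W$ in place of $W$.

*Proof:* By monotonicity we may take $Z_e=\chi_e\psi_e$, where $\psi_e=\psi(\gamma+W_e)$. With $z=(\gamma+W_e)/L$ we have $\psi_e-\psi_e^2\ge\max(z-z^2,-2)$. Hence

$$\mathbb E(\psi_e-\psi_e^2\mid\mathbf u)\ge\max(\kappa/2-v_e/L^2,\,-2)\ge\kappa/2-3\rho_e.$$

For $|y|\le1/2$, $(1+y)^{-1}\le1-y+2y^2$. The mean of $(1+c_eZ_e/2)^{-1}$, given $\mathbf u$ and the past, is therefore at most $\exp(-c_e\kappa/8+\rho_e)$. Apply Markov's inequality to the resulting product supermartingale. ∎

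### B. BEHAVIOR OF THE TRUE CLUSTERS

Let $\ell_a$ be the multiple of $\gamma$ with $\ell_a+\gamma\le\vartheta_{aa}<\ell_a+2\gamma$.

**Lemma 3:** It is likely that the following hold for every cluster $a$.

(i) Every cut of $a$ is $0$-high for the array $W+\gamma$. Every cut, and every outer block in the set of all objects, is $0$-low for $W-\gamma$.

(ii) In the large case, the inequalities (3) hold for $B=a$ at level $\ell_a$, whenever $|T|\le|a|$ and $\vartheta_{a\delta_j}\le\ell_a-\gamma$ for all $j\in T$.

*Proof:* Let $m=|a|$, and label each cut so that $|S|\ge|T|$. Every block in (i) then has $S\subset a$, $|S|\ge m/28$ and $|a\setminus S|\le|T|$. At most $N^{3t}$ of these blocks have $|T|=t$.

*Small case.* Call $e$ *noisy* if $|W_e|\ge\gamma$. Given $u_i$, the pairs at $i$ are noisy independently, each with probability at most $\gamma^{-2}\le1/(C_1N)$.

If a cut violates (i), at least half of its pairs are noisy. Some $i\in a$ then has $k=\lceil m/4\rceil$ noisy pairs into $a$. For each $i$ this has probability at most $\binom mk\gamma^{-2k}\le4e\gamma^{-2}$.

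If an outer block violates (i), more than half of its pairs are noisy. Some $i\notin a$ then has $\max(2,\lceil m/56\rceil)$ noisy pairs into $a$. For each $i$ and $a$ this has probability at most $(56e\gamma^{-2})^2$. The total failure probability is at most $C/C_1$.

*Large case.* Assume (7). Apply Lemma 2, with both signs, to a block with $|T|=t$. Take $Z_e=\chi_e\psi(\gamma\pm W_e)$, $c_e=1$ and $x=7t\log N\le7t\kappa m/R$. This gives

$$\frac12\sum Z_e\ge\kappa mt\left(\frac1{224}-\frac{13}R\right)>0.$$

The total failure probability is at most $2N\sum_{t\ge1}N^{-4t}$, which proves (i).

For (ii), the initial weights in Definition 4.1 sum to at most one. Each update preserves their total, since $U^+(1-p_e)=U^-p_e$. Every final weight is therefore at most one. So the logarithmic growth of the weight of $a$, or of $(a,T)$, is at most $4m\log N$.

Apply Lemma 2 inside $a$ with $c_e=1-p_e$ and $Z_e=Z_e^{\ell_a}$. Apply its version for $-W$ on $(a,T)$ with $c_e=p_e$ and $Z_e=-Z_e^{\ell_a}$. Taking $x=3m\log N$ gives, in both cases,

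$$\frac\kappa8\sum c_e\le\frac{6\kappa m^2}R+7m\log N\le\frac{13\kappa m^2}R.$$

This is (3). There are at most $N^m$ nonempty sets $T$ for each cluster, so a union bound completes the proof. ∎

Call a candidate *false* if it is not a cluster. The *ideal run* is Algorithm 1 with step 2b changed to accept exactly the candidates that are clusters.

**Lemma 4:** On the event of Lemma 3, the ideal run returns the true partition, and the following hold at each of its levels.

(a) Clusters in $V$ satisfy $\vartheta_{aa}<\ell+2\gamma$, and $\vartheta_{ab}<\ell-7\gamma$ for $a\ne b$.

(b) A cluster $a$ that is a candidate has $\vartheta_{aa}>\ell-\gamma$.

(c) In a false candidate $B$, each object $i$ has $\vartheta_{\delta_i\delta_j}\ge\ell-5\gamma$ for at most $(|B|-1)/28$ other objects $j\in B$.

*Proof:* The first bound in (a) holds at all sufficiently high levels, and it implies the second by (5). Suppose that it holds at $\ell$. A cluster in $V$ with $\vartheta_{aa}\ge\ell+\gamma$ has $\ell_a=\ell$. By Lemma 3 it is a candidate, so it is removed. Thus (a) holds at $\ell-\gamma$, and every cluster is eventually removed.

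If $\vartheta_{aa}\le\ell-\gamma$, the cuts of $a$ are $\ell$-low. This proves (b).

Call a subset of $V$ *isolated* if its cuts are high and its outer blocks are low, both at level $\ell-6\gamma$. Distinct isolated sets with $|B|\le|B'|$ satisfy

$$|B\cap B'|<\max(2,|B|/28).\tag{8}$$

Otherwise $(B\cap B',\,B'\setminus B)$ would be both a cut of $B'$ and an outer block of $B$. Every candidate is isolated. By (a) and Lemma 3, so is every cluster in $V$ with $\vartheta_{aa}\ge\ell-5\gamma$. Now (c) follows from (a) and (8). ∎

It remains to show that, along the ideal run, step 2b accepts every candidate that is a cluster and no false candidate. The actual run then coincides with the ideal run.

### C. COMPLETION IN THE SMALL CASE

Let $B$ be false, and let $(S,T)$ be a cut of $B$ with $|S|\ge|T|$. More than half of its entries exceed $\ell$. By Lemma 4(c), at most $|S||T|/14$ of them have mean at least $\ell-5\gamma$. Every cut of $B$ therefore contains a noisy pair. The noisy pairs connect $B$, so they contain a tree on $n$ objects.

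Removing leaves one at a time and using (1) shows that a given tree is entirely noisy with probability at most $\gamma^{-2(n-1)}$. There are $\binom Nnn^{n-2}\le(eN)^n$ such trees. One of them is entirely noisy with probability at most $e^nC_1^{-(n-1)}\le e^2/C_1$. Thus it is likely that no false candidate occurs.

### D. COMPLETION IN THE LARGE CASE

**Lemma 5:** For each $V$ and $\ell$ there are at most $N^s$ candidates, where $s=\lceil5\log N/\log R\rceil$.

*Proof:* Let $B$ be a candidate of size $m$, and set $p_{ii}=1$. Call $i\in V$ *exceptional* if $m^{-1}\sum_{j\in B}p_{ij}$ differs from the indicator of $i\in B$ by more than $30\varepsilon$. By (3), at most $m/15$ objects inside $B$ and $m/30$ outside it are exceptional.

Draw $j_1,\dots,j_s$ independently and uniformly from $B$, and put

$$U=\Big\{i\in V:\ \sum_{k=1}^sp_{ij_k}\ge s/2\Big\}.$$

By Chernoff's bound, a nonexceptional object lies in $U\triangle B$ with probability at most $(120\varepsilon)^{s/2}\le R^{-s/4}<1/N$. Some tuple therefore gives $|U\triangle B|\le m/10$.

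Two candidates described in this way by the same tuple have $|B\cap B'|\ge0.45(|B|+|B'|)$. They coincide by (8), whose proof is deterministic. ∎

*Clusters pass the test.* For $e=\{i,j\}$ inside a cluster, put $Y_e=\min(W_e,L/2)$. Since $(x-L/2)_+\le x^2/(2L)$, (1) gives $-1/(2L)\le\mathbb E(Y_e\mid u_i)\le0$. The variables

$$\widetilde Y_e=Y_e-\mathbb E(Y_e\mid u_i)-\mathbb E(Y_e\mid u_j)+\mathbb EY_e$$

are centered and uncorrelated, with variance at most one. Moreover $Y_e\ge\widetilde Y_e-1/L\ge\widetilde Y_e-\gamma/2$.

By Lemma 4(b) and $\gamma\le L/2$, whenever the cluster is a candidate the sum in (4) is at least

$$\sum(1-\chi_e)(\gamma+Y_e)\ge\frac{\gamma M}8+\sum(1-\chi_e)\widetilde Y_e.$$

The right side does not depend on $\ell$. By Chebyshev's inequality it is positive except with probability $64/(M\gamma^2)$. Summing over at most $N/n$ clusters gives at most $256N/(n^3\gamma^2)\le256/C_1$.

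*False candidates fail the test.* Put $\lambda=\min\{1/(3L),\,\gamma n/(20N)\}$. It is likely that (6) holds for every $i$, with $B$ the set of all objects and $\Lambda=3L/\lambda$.

Condition on $\mathbf u$, the coins, and the entries that are not held out. This determines the ideal run, its candidates, and the events in (6) and Lemma 3. The held-out $W_e$ remain independent and centered.

Let $B$ be a false candidate of size $m$. By Lemma 4, $A_e-\ell+2\gamma\le d_e+W_e$, where $d_e=4\gamma$ on at most $M/28$ pairs and $d_e=-3\gamma$ on the others. The sum of $d_e$ over held-out pairs is at most $-3\gamma M/4+7\gamma M/28=-\gamma M/2$. Since $\min(d_e+W_e,L)\le d_e+\min(W_e,3L)$, passing (4) requires

$$\sum_{e\subset B}(1-\chi_e)\min(W_e,3L)\ge\gamma m^2/8.\tag{9}$$

The inequality $e^x\le1+x+x^2$ for $x\le1$ bounds the conditional mean of $\exp\{\lambda\min(W_e,3L)\}$ by

$$\min(1+\lambda^2v_e,\ e^{3\lambda L})\le\exp\{\lambda^2\min(v_e,3L/\lambda)\}.$$

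By (6) and $L\log N=\gamma n/R$, the conditional probability of (9) is at most

$$\exp\left(-\frac{\lambda\gamma m^2}8+\lambda^2mN+\frac{6\lambda\gamma m^2}R\right)\le\exp\left(-\frac{\lambda\gamma n^2}{20}\right)\le\exp\left(-\frac{C_1\log^2N}{400\log R}\right).\tag{10}$$

The last step uses $\lambda\gamma n^2=\min\{\kappa n^2/3,\ \gamma^2n^3/(20N)\}$ and (2).

It is likely that $\max_eW_e\le N^2$. At a level with a candidate we then have $\vartheta_{aa}-2\gamma<\ell<\vartheta_{aa}+N^2$, where $a$ maximizes $\vartheta_{aa}$ in $V$. As $\gamma\ge N^{-1/2}$, such levels lie in a deterministic set of size at most $N^4$. By Lemma 5 these levels carry at most $N^{4+s}\le\exp(10\log^2N/\log R)$ candidates. A union bound with (10) proves Theorem 2. ∎

## APPENDIX C: PROOFS OF PROPOSITION 1 AND THEOREM 1

### A. PROOF OF PROPOSITION 1

For the lower bound, let one cluster be $B_j=\{1,\dots,n-1,j\}$, with $j$ uniform on $\{n,\dots,N\}$. Give it mean $\boldsymbol\mu\sim\mathcal N(\mathbf 0,s\mathbf I)$, where $s=2\eta/\sqrt P$, and give its complement mean zero. With probability tending to one, $\eta\sqrt P\le\|\boldsymbol\mu\|^2\le3\eta\sqrt P$ and $\max_p|\mu_p|\le1$.

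Given $j$, the columns of $\mathbf X$ are independent with law $\mathcal N(\mathbf 0,\mathbf I+s\mathbf 1_{B_j}\mathbf 1_{B_j}^T)$. The Kullback–Leibler divergence between two values of $j$ is

$$\frac{Ps^2(2n-1)}{2(1+sn)}\le4\eta^2n.$$

By Fano's inequality the average error is at least $1-(4\eta^2n+\log2)/\log(N-n+1)$. Since $N-n+1\ge N/2+1\ge3$, this exceeds $0.3$ when $\eta^2\le c\log N/n$.

For the upper bound, the central limit theorem makes the limiting $W_e$ independent standard normal. Run Algorithm 1 with $\gamma^2=C_1\log N/n$ and without (3) and (4), calling a block $\ell$-high if its average exceeds $\ell$. Lemma 3(i) fails with probability at most $2N\sum_{t\ge1}N^{3t}e^{-\gamma^2nt/56}$, and Lemma 4 applies unchanged.

A false candidate has average entry above $\ell$, because its single-object cuts are high. By Lemma 4 its average noise exceeds $4\gamma$. Such a set exists with probability at most $\sum_{m\ge n}N^me^{-2m^2\gamma^2}$. Both failure probabilities are small for large $C_1$. ∎

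### B. TWO LEMMAS

The first lemma is the classical spherical embedding of a strongly regular graph [15], applied to a symplectic graph.

**Lemma 6:** Let $q$ be a power of 2 and $d=q(q^2+1)/2$. There is a random unit vector $\mathbf w\in\mathbb R^d$, with mean zero and covariance $\mathbf I/d$, such that two independent copies have inner product $q^{-2}$ with probability at least $1-1/q$.

*Proof:* Give $\mathbb F_q^4$ a nondegenerate alternating form. Let $\mathbf D$ be the zero–one orthogonality matrix of its $(q+1)(q^2+1)$ one-dimensional subspaces, and let $\mathbf J$ be the matrix of ones. Then $\mathbf D$ has unit diagonal and row sums $q^2+q+1$, and $\mathbf D^2=q^2\mathbf I+(q+1)\mathbf J$. Hence

$$\boldsymbol\Pi=\frac12\left(\mathbf I-\frac{\mathbf D}q\right)+\frac{\mathbf J}{2q(q+1)}$$

is an orthogonal projection with $\boldsymbol\Pi\mathbf 1=\mathbf 0$. Its diagonal entries are $q/\{2(q+1)\}$, so its rank is $d$. Take $\mathbf w$ to be a uniformly chosen column, normalized and viewed in the range of $\boldsymbol\Pi$. The inner product is $q^{-2}$ wherever $\mathbf D$ vanishes, which happens $q^3$ times in each row. ∎

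**Lemma 7:** Let $\mathbf y\in\mathbb R^P$ have mean zero and covariance $\mathbf I$. Suppose that $\operatorname{Var}\|\mathbf y\|^2=O(P)$, and that $\mathbb E(\mathbf y^T\tilde{\mathbf y})^4=O(P^2)$ for an independent copy $\tilde{\mathbf y}$. Let $\boldsymbol\Upsilon(\mathbf O)$ be the covariance matrix of the squared coordinates of $\mathbf O\mathbf y$. For a uniformly random orthogonal matrix $\mathbf O$, we have $\mathbb E\|\boldsymbol\Upsilon(\mathbf O)\|_1=O(P)$.

*Proof:* Put $f(\mathbf z)=\mathbb E(\mathbf z^T\mathbf y)^4$, $\nu=\operatorname{Var}\|\mathbf y\|^2$ and $\mathbf Q=\mathbb E\{(\|\mathbf y\|^2-P)\mathbf y\mathbf y^T\}$. Then $\operatorname{tr}\mathbf Q=\nu$. By the Cauchy–Schwarz inequality, $\|\mathbf Q\|^2\le\nu\{\mathbb E(\mathbf y^T\tilde{\mathbf y})^4\}^{1/2}=O(P^2)$. Direct expansion gives

$$f(\mathbf z)-3\|\mathbf z\|^4=h(\mathbf z)+6\mathbf z^T\mathbf Q\mathbf z-3\nu-3(\|\mathbf z\|^2-P)^2,$$

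where $h(\mathbf z)=\mathbb E\{(\mathbf z^T\mathbf y)^4-6\|\mathbf y\|^2(\mathbf z^T\mathbf y)^2+3\|\mathbf y\|^4\}$.

For standard normal $\mathbf z$, the covariance formula for the fourth Hermite polynomial gives $\mathbb Eh(\mathbf z)^2=24\,\mathbb E(\mathbf y^T\tilde{\mathbf y})^4$. Each term on the right thus has $L^2$ norm $O(P)$. By homogeneity and $\mathbb E\|\mathbf z\|^8\ge P^4$, the variable $f(\mathbf o)-3$ has $L^2$ norm $O(1/P)$ for a uniform unit vector $\mathbf o$.

Let $\mathbf o_1,\mathbf o_2$ be two rows of $\mathbf O$, and put $\mathbf o_\pm=(\mathbf o_1\pm\mathbf o_2)/\sqrt2$. Then

$$\Upsilon_{11}=f(\mathbf o_1)-1,\qquad \Upsilon_{12}=\frac{2f(\mathbf o_+)+2f(\mathbf o_-)-f(\mathbf o_1)-f(\mathbf o_2)}6-1.$$

These have mean absolute values $O(1)$ and $O(1/P)$. Summing over the entries proves the lemma. ∎

### C. COUNTERFEIT CLUSTERS

Suppose that $N\ge C_0n^2$, with $C_0$ large. We prove

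$$\eta_*^2\ge c\,\frac N{n^2}\left(N^{1/(n-1)}-1\right).\tag{11}$$

*Step 1: Parameters.* Put

$$\alpha'=\frac{\log N}{n-1},\qquad \alpha=\frac{\log\{N/(600n^{3/2})\}}{n-1},\qquad x=\frac{\min(1,\alpha)}2 .$$

Then $\alpha\ge\alpha'/4$ and $\alpha\ge\alpha'-8$. Let $q$ be the power of 2 in $[n/x,2n/x)$, and let $H=\lfloor(N/n)e^{\alpha-x}\rfloor$. Since $(N/n)(\alpha-x)\ge N\log N/(8n^2)\ge1$, we have $H\ge N/n$.

Take $d$ and $\mathbf w$ from Lemma 6. For large $P$, let $r$ be the power of 2 with $Hdr^2\le P<4Hdr^2$. Put $b^2=Hdr/2$ and $t=b^2/q^2$. Then $t=O(\sqrt P)$, and

$$\frac{t^2}P\ge\frac H{32q}\ge c\,\frac N{n^2}\,e^{\alpha'}\min(1,\alpha')\ge c\,\frac N{n^2}\,(e^{\alpha'}-1).\tag{12}$$

*Step 2: Two laws for the matrix $\mathbf X\mathbf X^T$.* Under $Q_0$, assign the objects independently and uniformly to $H$ groups. Diagonal entries equal $P$, and entries between groups vanish. Entries within groups are independent copies of $b^2\mathbf w^T\tilde{\mathbf w}$.

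Under $Q_1$, choose a uniform set $B$ of size $n$. Its diagonal entries equal $P$, its other internal entries equal $t$, and its entries with other objects vanish. Treat the other objects as under $Q_0$, but with $H-1$ groups.

Under $Q_0$, let $Z$ count the groups that have exactly $n$ members and all off-diagonal internal entries equal to $t$. Conditioning one specified group to have this property produces $Q_1$. Hence $Q_1$ is the law of the matrix after reweighting by $Z/\mathbb EZ$.

Put $\lambda=N/H$, so that $e^{x-\alpha}\le\lambda/n\le1$. As $n^2/N$ is small, a given group has size $n$ with probability at least $\lambda^ne^{-\lambda}/(2\,n!)$. Also $(1-1/q)^{n(n-1)/2}\ge e^{-(n-1)x}$. Using $n!\le e\,n^{n+1/2}e^{-n}$, we obtain

$$\mathbb EZ\ge\frac N{2e\,n^{3/2}}\left(\frac\lambda n\right)^{n-1}e^{-(n-1)x}\ge\frac N{2e\,n^{3/2}}\,e^{-(n-1)\alpha}>100.$$

For two groups, the probability that both are counted, divided by the product of their separate probabilities, is

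$$\frac{\binom{N-n}n}{\binom Nn}\,\frac{(1-2/H)^{N-2n}}{(1-1/H)^{2N-2n}}\le(1-1/H)^{-2n}\le1.03.$$

Thus $\operatorname{Var}Z\le0.04(\mathbb EZ)^2$. The total variation distance between $Q_0$ and $Q_1$ is at most $\frac12\mathbb E|Z/\mathbb EZ-1|\le0.1$.

*Step 3: Uncorrelated features with these laws.* Give each of the $H$ groups its own copy of the plane $\mathbb F_r^2$, and reserve $d$ coordinates of $\mathbb R^P$ for each point of each plane.

For $H'\in\{H-1,H\}$, generate $\mathbf y'$ as follows. Choose one of the first $H'$ groups and one of its $r^2$ nonvertical lines, uniformly. At each of the $r$ points of the line place an independent copy of $b\mathbf w$, and put zeros elsewhere. Then $\mathbf y'$ is centered and $\|\mathbf y'\|^2=b^2r\le P/2$. Its covariance is diagonal, with entries $0$ or $H/(2H')\le1$.

We fill out the covariance with a sparse vector. Given $\omega_p\in[0,1]$ with sum $\Omega\ge P/2$, let

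$$\mathbf y''=\sqrt{\Omega/k}\,\sum_{l=1}^k\sigma_l\mathbf e_{J_l},\qquad k=\lfloor\beta\sqrt P\rfloor.$$

Here the $\mathbf e_p$ are coordinate vectors, the $\sigma_l$ are uniform signs, $\Pr(J_l=p)=\omega_p/\Omega$, and all choices are independent. The covariance of $\mathbf y''$ is $\operatorname{diag}(\omega_p)$. Let $F_{H'}$ be the law of $\mathbf y'+\mathbf y''$ with $\omega_p=1-\operatorname{Var}y'_p$. It has mean zero and covariance $\mathbf I$.

In *Model 0*, all objects follow $F_H$. In *Model 1*, objects outside a uniform $n$-set $B$ follow $F_{H-1}$. Objects in $B$ follow the law of $\sqrt t\,\mathbf e_1+\mathbf y''$, with $\omega_p=1-t/P$. Thus Model 0 has one cluster, and Model 1 has two clusters at squared distance $t$.

Consider the event on which:

- any two chosen lines in the same plane meet in exactly one point, and no three share a point;
- coordinate 1 belongs to no chosen line;
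- all sampled indices $J_l$ are distinct, and avoid coordinate 1 and all coordinates on chosen lines.

Its complement has probability at most $2N^2\beta(\beta+d)+o(1)$, which is below $0.01$ for a small fixed $\beta$. On this event, every squared norm is $P$ and the sparse vectors contribute nothing to inner products. Different pairs within a group use disjoint copies of $\mathbf w$, and the event is independent of those copies. The law of $\mathbf X\mathbf X^T$ in Model $j$ is therefore within $0.01$ of $Q_j$ in total variation.

*Step 4: Fourth moments.* We check the hypotheses of Lemma 7 for the three noise laws, rescaling by $(1-t/P)^{-1/2}$ in cluster $B$. Both $\mathbf y'^T\mathbf y''$ and $\|\mathbf y''\|^2$ have variance at most $4P$. Hence $\operatorname{Var}\|\mathbf y\|^2=O(P)$.

Two copies of $\mathbf y'$ have inner product at most $b^2$ in absolute value unless their lines coincide. That event has probability at most $r^{-2}$, and given it, the fourth moment is at most $3r^2b^8$. Thus $\mathbb E(\mathbf y'^T\tilde{\mathbf y}')^4=O(P^2)$.

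For fixed $\mathbf z$,

$$\mathbb E(\mathbf z^T\mathbf y'')^4\le3\|\mathbf z\|^4+\frac Pk\sum_pz_p^4.\tag{13}$$

Taking coordinate vectors gives $\mathbb E\sum_p(y''_p)^4=O(P^{3/2})$. Also $\sum_p(y'_p)^4\le rb^4=O(P^{3/2})$. Applying (13) conditionally to the remaining terms of $\mathbf y^T\tilde{\mathbf y}$ now gives $\mathbb E(\mathbf y^T\tilde{\mathbf y})^4=O(P^2)$.

*Step 5: Rotation.* In each model, apply one uniformly random orthogonal matrix $\mathbf O$ to all objects, and regard $\mathbf O$ as an unknown parameter. Given $\mathbf O$ and $B$, the objects are independent, and each covariance matrix is $\mathbf I$ or $(1-t/P)\mathbf I$.

The fourth powers of the coordinates of $\sqrt t\,\mathbf O\mathbf e_1$ have expected sum at most $3t^2/P=O(1)$. By this fact, Lemma 7 and Markov's inequality, a set of rotations of probability at least $0.95$ gives bounded mean coordinates and $\|\boldsymbol\Upsilon_a\|_1=O(P)$ in both models, with uniform constants.

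Two data matrices with the same Gram matrix differ by an orthogonal transformation. The law of the rotated data is therefore obtained from the law of $\mathbf X\mathbf X^T$ by the same randomization in both models. By Steps 2 and 3, the two laws of the complete data are within $0.12$ in total variation.

The two average error probabilities of any estimator of $K_0$ thus sum to at least $0.88$. Discarding the excluded rotations leaves at least $0.78$. So for every large $P$, some retained model has error at least $0.39$. These models satisfy Assumption 2, and by (12) they satisfy Assumption 1 with $\eta^2$ equal to the right side of (11). This proves (11).

### D. PROOF OF THEOREM 1

If $N\ge C_0n^2$, the lower bound follows from (11). If $N<C_0n^2$, then $\log N/(n-1)$ is bounded. In that case $\Psi\le C\log N/n$, and the lower bound follows from the proof of Proposition 1.

In the small case, Theorem 2 gives $\eta_*^2\le CN^{n/(n-1)}$. There $N^{1/(n-1)}$ is bounded away from one, so

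$$\eta_*^2\le Cn^2\Psi\le C\,\Psi\log^2N.$$

In the large case, $R^2\le C_1^2+N/n^2$ and $N^{1/(n-1)}-1\ge\log N/n$. Theorem 2 and (2) give

$$\eta_*^2\le C\,\frac{\log N}n\left(1+\frac N{n^2}\,\frac{\log N}{\log R}\right)\le C\,\Psi\log N.\tag{14}$$

For fixed $n$ and large $N$, the small case gives $\eta_*^2\asymp\Psi$. For $N^\epsilon\le n\le N^{1/2-\epsilon}$ and large $N$, we have $R\ge N^{\epsilon/2}$, so the middle term of (14) is of order $\Psi$. For $n\ge\sqrt{N\log N}$ and large $N$, the bracket in (14) is bounded. The remaining bounded values of $N$ are absorbed into the constants. ∎
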